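# The cost of removing small termatiko sets by redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Interval-Passing Algorithm fails on termatiko sets, which can be far smaller than the stopping sets of the same matrix. We ask how many rows, each a sum modulo 2 of some of the $m$ original rows, are needed to raise the termatiko distance to a fraction $\theta$ of the original stopping distance. For fixed $0<\theta<1$, the worst case over parity-check matrices of binary codes with minimum distance at least three is $\exp(\Theta((\ln m)^{h+1}))$, where $h$ is the least nonnegative integer with $\theta\le 2^h/(2^h+1)$. The cost is thus polynomial up to $\theta=1/2$, and it jumps after each of $1/2,\ 2/3,\ 4/5,\ 8/9,\dots$. For $\theta=1$ we give codes of length $n$ that need no redundancy to attain the best stopping distance, but need $\exp(n^{\Omega(1)})$ rows to attain the best termatiko distance.

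## 1 Introduction

In compressed sensing, a sparse signal $\mathbf x$ is to be recovered from measurements $M\mathbf x$. When the signal is nonnegative and the matrix is binary, the Interval-Passing Algorithm (IPA) attempts this by exchanging upper and lower bounds along the edges of the Tanner graph of $M$ [1]. Yakimenka and Rosnes proved that it fails exactly when the support of $\mathbf x$ contains a *termatiko set* [2]. Stopping sets play the same role for iterative decoding on the erasure channel [3]. Every stopping set is termatiko, so the termatiko distance is at most the stopping distance. Their estimated ratio is about one half for most of the matrices examined in [2], but in general it can be arbitrarily small.

Harmful structures can often be removed by adding dependent rows. Schwartz and Vardy defined the *stopping redundancy* of a code as the least number of parity checks for which the stopping distance equals the minimum distance [4]. This parameter has since been refined to a hierarchy [5] and adapted to trapping sets [6] and pseudocodewords [7]. Less is known for termatiko sets. A search algorithm for useful real linear combinations of rows is given in [2]. Benson et al. [8] instead appended sums of rows modulo 2. Such a row leaves the binary code unchanged, but it is in general a new real measurement. In a case study of the Hamming code of length 7, they raised the termatiko distance from 1 to 3, and they proposed a general investigation of this effect.

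In this paper, we ask how much redundancy of this kind interval passing needs in order to catch up with erasure decoding. Let $H$ be a parity-check matrix with $m$ rows for a binary code of minimum distance at least three. We seek a parity-check matrix of the same code whose termatiko distance is at least $\theta$ times the stopping distance of $H$. For every fixed $0<\theta<1$, Theorem 5.5 determines the worst-case number of rows up to a constant factor in its logarithm.

| Range of $\theta$ | Rows needed in the worst case |
|---|---|
| $0<\theta\le 1/2$ | $m^{\Theta(1)}$ |
| $1/2<\theta\le 2/3$ | $\exp(\Theta(\ln^2 m))$ |
| $2/3<\theta\le 4/5$ | $\exp(\Theta(\ln^3 m))$ |
| $\frac{2^{h-1}}{2^{h-1}+1}<\theta\le\frac{2^h}{2^h+1}$ | $\exp(\Theta(\ln^{h+1} m))$ |

The upper bound is attained by taking all sums of $O(\ln^h m)$ rows, and it does not depend on the number of columns. The lower bound holds for every choice of redundant rows, and it uses matrices with polynomially many columns. At $\theta=1$, Theorem 5.6 shows that no quasi-polynomial bound is possible. We know of no earlier bounds on this tradeoff.

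Section 2 fixes notation. Section 3 treats the matrix of all sums and the matrix of pairwise sums. Section 4 proves the general upper bound, and Section 5 constructs matrices that match it. Section 6 lists some remaining questions.

## 2 Preliminaries

All codes are binary, linear and nonzero, and all sums of vectors are taken over $\mathbb F_2$. A *parity-check matrix* of a code is any matrix whose rows span the dual code. We call the column positions *nodes* and identify a binary vector with its support. A row is *tangent* to a set $X$ at $x$ if its intersection with $X$ is $\{x\}$.

**Definition 2.1.** A *stopping set* of $M$ is a nonempty set of nodes with no tangent row. The least size of a stopping set is the *stopping distance* $s_{\min}(M)$.

**Definition 2.2** ([2]). For a nonempty set $T$ of nodes, let $U$ be the set of nodes $u\notin T$ such that every row of $M$ containing $u$ meets $T$. The set $T$ is *termatiko* if every row that meets $T$ satisfies one of the following conditions.

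I. It meets $U$.

II. It contains two nodes of $T$, at neither of which $T$ has a tangent row.

The least size of a termatiko set is the *termatiko distance* $t_{\min}(M)$.

We will use two immediate consequences. A row that misses a termatiko set $T$ also misses $U$, and a row tangent to $T$ meets $U$. If $M$ is a parity-check matrix of a code with minimum distance $d$, then $t_{\min}(M)\le s_{\min}(M)\le d$.

**Example 2.3.** Let $M$ have the rows $\{v_1,v_i\}$ for $2\le i\le n$. The only stopping set consists of all $n$ nodes. The set $\{v_1\}$ is termatiko, since $U=\{v_2,\dots,v_n\}$. Thus $s_{\min}(M)=n$ and $t_{\min}(M)=1$.

If two columns are equal, then either one forms a termatiko set, and redundant rows cannot change this. We therefore assume $d\ge3$.

**Definition 2.4.** For $0<\theta\le1$, let $f_\theta(m)$ be the least $N$ with the following property. Whenever $H$ is a parity-check matrix with at most $m$ rows of a code with minimum distance at least three, the code has a parity-check matrix $M$ with at most $N$ rows such that
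$$t_{\min}(M)\ge\theta\, s_{\min}(H).$$

We write $H^{[L]}$ for the matrix of all sums of at most $L$ rows of $H$. These matrices were used in [4] to bound the stopping redundancy.

## 3 Termatiko sets and sums of rows

We first check that $f_\theta(m)$ is finite.

**Lemma 3.1.** *Let $T$ be a termatiko set of a parity-check matrix $M$ of a code with minimum distance $d\ge3$. Suppose that $T$ has a tangent row $r_t$ at each $t\in T$, and that each $r_t+r_{t'}$ with $t\ne t'$ is a row of $M$. Suppose also that every vector in the row space that misses $T$ misses $U$. Then $|T|\ge d$.*

*Proof.* Suppose $|T|<d$. Since $T$ has a tangent row, $U\neq\emptyset$. By the last hypothesis, the column of each $u\in U$ lies in the span of the columns of $T$. Hence $T\cup\{u\}$ contains a nonzero codeword, which by its size must be all of $T\cup\{u\}$. So $|T|=d-1\ge2$, and the column of $u$ is the sum of the columns of $T$. Columns are distinct, so $U=\{u\}$.

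The row $r_t+r_{t'}$ meets $T$ in exactly two nodes and therefore misses $u$. It satisfies neither Condition I nor Condition II, a contradiction. □

**Corollary 3.2.** *If a code has minimum distance $d\ge3$, then the matrix of all its dual codewords has termatiko distance $d$. In particular, $f_\theta(m)\le2^m$.*

*Proof.* Any fewer than $d$ columns are independent, so a set of fewer than $d$ nodes has a tangent row at each node. Apply Lemma 3.1. □

Benson et al. observed that a termatiko set becomes a stopping set when the nodes of $U$ on its tangent rows are added [8, Proposition 3.3]. Once pairwise sums are present, one added node for each node of $T$ is enough.

**Proposition 3.3.** *For every parity-check matrix $H$, we have $t_{\min}(H^{[2]})\ge s_{\min}(H)/2$.*

*Proof.* Let $T$ be termatiko in $H^{[2]}$. If two rows of $H$ are tangent to $T$ at $t$, their sum misses $T$ and hence misses $U$. Thus all rows of $H$ tangent at $t$ have the same nonempty intersection with $U$. When there are such rows, choose a node $u_t$ in this intersection.

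Let $X$ consist of $T$ and the chosen nodes. A row of $H$ that meets $X$ must meet $T$. It then contains either two nodes of $T$ or a pair $t,u_t$. So $X$ is a stopping set of $H$, and $|X|\le2|T|$. □

## 4 An upper bound on redundancy

In this section, we show that each further factor of $\ln m$ in the length of the sums halves the guaranteed bound on $s_{\min}(H)/t_{\min}(M)-1$.

**Theorem 4.1.** *For each integer $h\ge1$ there is a constant $c_h$ with the following property. If $H$ is a parity-check matrix with $m$ rows of a code with minimum distance at least three, then for some $L\le c_h(\ln m)^h$,*
$$t_{\min}(H^{[L]})\ge\frac{2^h}{2^h+1}\,s_{\min}(H).$$

The proof starts from a termatiko set that is too small and exchanges some of its nodes for nodes of $U$. Each round of exchanges at least halves the number of nodes at which a short sum of rows is tangent, for a decreasing sequence of meanings of "short".

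Set
$$q=2^{h2^h},\qquad \delta=\frac1{(q+1)(h+2)2^h(4^h+1)},\qquad K=\lceil q/\delta\rceil,$$
$$b=\lceil2/\delta\rceil,\qquad a=\lfloor b\ln(bm)\rfloor+1,$$
$$\ell_0=0,\qquad \ell_j=(K+1)(2a\ell_{j-1}+1),\qquad L=2(a\ell_h+1).$$
Since $m\ge2$, we have $L\le c_h(\ln m)^h$ for a suitable $c_h$.

**Lemma 4.2.** *Every set $E$ of nodes has a subset $D$ with $|D|\le\delta|E|$ that contains at least two nodes of each row of $H$ having at least $a$ nodes in $E$.*

*Proof.* Color the nodes of $E$ independently and uniformly with $b$ colors. The probability that some such row misses a color is at most $mb\exp(-a/b)<1$. Fix a coloring in which this does not happen, and let $D$ be the union of the two smallest color classes. □

For the rest of the section, write $s=s_{\min}(H)$ and suppose that $H^{[L]}$ has a termatiko set $T$ with $|T|<2^hs/(2^h+1)$. Equivalently,
$$|T|<2^h(s-|T|).\tag{1}$$
We restrict all vectors to $Z=T\cup U$. The *cost* $\|v\|$ of a vector $v$ is the least number of rows of $H$ whose sum on $Z$ is $v$. Cost is subadditive. A vector of cost at most $L$ that misses $T$ also misses $U$, and so it is zero.

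Let $W^+$ be the set of $t\in T$ for which some vector of cost at most $a\ell_h+1$ meets $T$ exactly in $t$. Let $g_t$ be such a vector of least cost. Put
$$W=\{t\in W^+:\|g_t\|\le\ell_h\},\qquad \mathcal V=\operatorname{span}\{g_t:t\in W^+\}.$$
Each $g_t$ meets $U$, so $\mathcal V$ has no vector of weight one.

Call $B\subseteq Z$ a *frame* if every nonzero vector of $\mathcal V$ meets $B$. A node $x$ of a frame $B$ is *exposed* if some vector of $\mathcal V$ meets $B$ exactly in $x$. This vector is unique, and it has a node outside $B$. We call it the *generator* of $x$ and denote it by $g_x$ when the frame is understood. Let $C_j(B)$ be the set of exposed nodes whose generators have cost at most $\ell_j$. For example, $T$ is a frame, its exposed nodes form $W^+$, and $C_h(T)=W$.

**Lemma 4.3.** *There are a frame $B_h$, with $e$ exposed nodes and size $s-\gamma$, and a nonempty set $F\subseteq B_h$ such that:*

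1. *$e<2^h\gamma$, and in particular $\gamma>0$;*
2. *every node lies in at most $2^h-1$ generators of $B_h$;*
3. *every row of $H$ that is not in $\mathcal V$ has at least two nodes in $F$;*
4. *$|F\cap C_h(B_h)|\le\delta e$.*

*Proof.* Start with the frame $T$. While some node $u$ outside the frame lies in at least $2^h$ generators, add $u$ to the frame. The new node is not exposed, the nodes whose generators contain $u$ cease to be exposed, and the other generators are unchanged. Each step thus increases the size by one and removes at least $2^h$ exposed nodes. By (1), the final frame $B_h$ satisfies parts 1 and 2.

Apply Lemma 4.2 to $C_h(B_h)$ to obtain a set $D_0$, and put $F=(B_h\setminus C_h(B_h))\cup D_0$. Part 4 is immediate.

Suppose a row $r$ of $H$ has at most one node in $T\setminus W$ and at most $a$ nodes in $W$. The vector $r+\sum_{t\in r\cap W}g_t$ has cost at most $a\ell_h+1$, so the node of $r$ in $T\setminus W$, if there is one, belongs to $W^+$. Then $r+\sum_{t\in r\cap T}g_t$ has cost at most $L$ and misses $T$. It is therefore zero, and $r\in\mathcal V$.

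Consequently, a row outside $\mathcal V$ has at least two nodes in $T\setminus W$ or more than $a$ nodes in $W$. Since $C_h(B_h)\subseteq W\subseteq T\subseteq B_h$, it has at least two nodes in $B_h\setminus C_h(B_h)$ or at least $a$ nodes in $C_h(B_h)$. This proves part 3.

Finally, if $F=\emptyset$, then $T=W$ and all rows of $H$ lie in $\mathcal V$. Since $2\ell_h\le L$, Lemma 3.1 applies and gives $|T|\ge s$, contrary to (1). □

Fix $B_h$, $F$, $e$ and $\gamma$, and put $\gamma'=\gamma-(q+1)(h+2)\delta e$. By part 1 and the choice of $\delta$,
$$\gamma'\ge\frac{4^h}{4^h+1}\,\gamma.\tag{2}$$
For $0\le j\le h$, say that a frame $B$ is *at stage $j$* if the following hold.

- (S1) It has size $s-\gamma$ and has $e$ exposed nodes.
- (S2) Every node lies in at most $2^{h2^{h-j}}$ generators.
- (S3) All but at most $(h-j+1)\delta e$ nodes of $F$ lie in $B\setminus C_j(B)$.

The frame $B_h$ is at stage $h$, and the bound in (S2) never exceeds $q$. The next lemma builds a stopping set from a frame.

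**Lemma 4.4.** *Let $B$ be at stage $j\ge1$, and let $0\le\ell\le\ell_j$. Suppose $A\subseteq Z\setminus B$ meets every generator whose cost lies in $(\ell,a\ell+1]$. Let $Q$ be the set of exposed nodes $x$ with $\|g_x\|\le\ell$ and $g_x\cap A=\emptyset$. Then*
$$|A|-|Q|\ge\gamma'+2\delta e.$$

*Proof.* Apply Lemma 4.2 to the set of exposed nodes to obtain $D$. Let $Y$ consist of $D$ and the exceptional nodes in (S3), so that $|Y|\le(h+1)\delta e$. Each $y\in Y$ is either outside $B$ or exposed. Enlarge $A$ to a set $A^+\subseteq Z\setminus B$ by adding $y$ in the first case, and one node of $g_y\setminus B$ in the second. Define
$$Q^-=\{x\in Q:g_x\cap A^+=\emptyset\},\qquad X=(B\setminus Q^-)\cup A^+.$$
By (S2), $|Q^-|\ge|Q|-q|Y|$. The set $X$ contains $Y$ and $B\setminus C_j(B)$. It therefore contains $F\cup D$ and is nonempty.

Suppose a row $r$ of $H$ is tangent to $X$ at $y$. Since $F\cup D\subseteq X$, this row lies in $\mathcal V$ and has fewer than $a$ exposed nodes. Thus
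$$v=r+\sum_{x\in r\cap Q^-}g_x$$
lies in $\mathcal V$ and has cost at most $a\ell+1$. The generators in this sum miss $X$, so $v$ meets $B\cup A^+$ exactly in $y$.

As $B$ is a frame, $y\in B$ and $v=g_y$. This generator misses $A^+$, so the hypothesis on $A$ gives $\|g_y\|\le\ell$. But then $y\in Q^-$, which contradicts $y\in X$.

Hence $X$ is a stopping set of $H$, and
$$s\le|X|\le s-\gamma+|A|-|Q|+(q+1)(h+1)\delta e.$$
Since $q+1\ge2$, the result follows. □

We now carry out the exchange.

**Lemma 4.5.** *If $B$ is at stage $j\ge1$, then there is a frame $B'$ at stage $j-1$ with*
$$|C_j(B)|\ge2|C_{j-1}(B')|+\gamma'.$$

*Proof.* Put $\ell=2\ell_{j-1}$. Choose an inclusion-minimal set $A\subseteq Z\setminus B$ meeting all generators with cost in $(\ell,a\ell+1]$, and define $Q$ as in Lemma 4.4. By minimality, each $u\in A$ has an exposed node $x_u$ with
$$g_{x_u}\cap A=\{u\},\qquad \ell<\|g_{x_u}\|\le a\ell+1.$$
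The nodes $x_u$ are distinct members of $C_j(B)\setminus Q$. In particular, $|A|\le e$.

Choose a subset $A'\subseteq A$ uniformly at random, and put
$$B'=(B\setminus\{x_u:u\in A'\})\cup A'.$$
A vector of $\mathcal V$ that misses $B'$ is a sum of some of the $g_{x_u}$ with $u\in A'$. It contains the corresponding nodes $u$, so the sum is empty. Thus $B'$ is a frame. It has the generators
$$g'_u=g_{x_u}\quad(u\in A'),\qquad g'_x=g_x+\sum_{u\in g_x\cap A'}g_{x_u}\quad(x\in B\cap B'\text{ exposed in }B).$$

There are no others. Indeed, if $v\in\mathcal V$ meets $B'$ exactly in $y\in B$, then adding suitable $g_{x_u}$ to $v$ shows that $y$ is exposed in $B$. This proves (S1). If every node lies in at most $\Delta$ old generators, then each old generator is a summand of at most $\Delta$ new ones. So every node lies in at most $\Delta^2$ new generators, which proves (S2).

Call an exposed node $x$ of $B$ *large* if $|g_x\cap A|>K$. There are at most $q|A|/K\le\delta e$ large nodes. If an exposed node $x\notin C_j(B)$ is not large, then
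$$\|g'_x\|>\ell_j-K(a\ell+1)=a\ell+1>\ell_{j-1}.$$
So every node of $B\setminus C_j(B)$ that is not large lies in $B'\setminus C_{j-1}(B')$. This proves (S3).

It remains to count the nodes $x\in C_j(B)$ that give a new generator of cost at most $\ell_{j-1}$.

- If $g_x$ misses $A$, its generator is unchanged, and it can contribute only if $x\in Q$.
- The nodes $x_u$ never contribute.
- For any other $x$, fix $u\in g_x\cap A$. Changing whether $u$ belongs to $A'$ changes $g'_x$ by a vector of cost greater than $2\ell_{j-1}$. Hence $x$ contributes with probability at most $1/2$.

Together with Lemma 4.4, this gives
$$\mathbb E\,|C_{j-1}(B')|\le|Q|+\frac{|C_j(B)|-|Q|-|A|}{2}+\delta e\le\frac{|C_j(B)|-\gamma'}2.$$
Some choice of $A'$ therefore has the required property. □

*Proof of Theorem 4.1.* Applying Lemma 4.5 for $j=h,\dots,1$ gives $|C_h(B_h)|\ge(2^h-1)\gamma'$.

Return to the frame $B_h$. Form $A$ by choosing one node outside $B_h$ from each generator of cost greater than $\ell_h$. Then
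$$|A|\le e-(2^h-1)\gamma'.$$
Lemma 4.4 with $\ell=\ell_h$ gives $|A|-|Q|\ge\gamma'$. Exactly $e-|Q|$ generators meet $A$, so part 2 of Lemma 4.3 gives $e-|Q|\le(2^h-1)|A|$. Combining these inequalities,
$$e+\gamma'\le2^h|A|\le2^he-2^h(2^h-1)\gamma'.$$
By (2), it follows that
$$e\ge\Big(2^h+\frac1{2^h-1}\Big)\gamma'\ge(2^h+2^{-h})\gamma'\ge2^h\gamma.$$
This contradicts part 1 of Lemma 4.3, so no termatiko set satisfies (1). □

## 5 Measurement matrices that need many redundant rows

In this section, we show that neither the fractions nor the powers of $\ln m$ in Theorem 4.1 can be improved.

Call disjoint nonempty sets $T,U^*$ *twins* in $M$ if each row of $M$ meets both or neither. In that case $U^*\subseteq U$, and $T$ is termatiko by Condition I. This is the splitting of a stopping set used in [2]. We will plant so many candidate twins that a short list of rows cannot separate all of them.

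**Theorem 5.1.** *The following holds for all sufficiently large $k$. Let $h\ge0$ and $w$ be integers and let $0<\varepsilon<1$, with*
$$2^h\le k^{1/10},\qquad 100\le w\le\ln k,\qquad(\varepsilon/2)^w\ge1/k.$$
*There is a binary matrix $H$ with at most $k^5$ rows, all linearly independent, and between $k^{10}$ and $k^{11}$ columns, such that:*

1. *$s_{\min}(H)\ge(2^h+1)(1-\varepsilon)k$;*
2. *every matrix with fewer than $\frac12\exp(\mu)$ rows, all from the row space of $H$, has twins $T,U^*$ with $|T|=2^hk$, where*
$$\mu=\min\{(w/50)^{h+1}\ln k,\ k^{1/4}/4\}.$$

The matrix is built from copies of a small gadget. Let $\Gamma=\{0,1\}^h$. The gadget has node set $T_0\cup U_0$, where
$$T_0=\{t_*\}\cup\{t_x:x\in\Gamma\setminus\{0\}\},\qquad U_0=\{u_x:x\in\Gamma\}.$$
Partition it into the blocks $b_*=\{t_*\}$, $b_0=\{u_0\}$, and $b_x=\{t_x,u_x\}$ for $x\neq0$. Let $\Lambda$ be the space of sums of an even number of blocks. Only one block misses $T_0$ and only one misses $U_0$, so
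$$\text{every nonzero vector of }\Lambda\text{ meets both }T_0\text{ and }U_0.\tag{3}$$

A *$j$-edge* is a vector $b_x+b_y$ where $x,y\in\Gamma$ differ exactly in coordinate $j$. A *type of level $j$*, for $1\le j\le h+2$, is any pair consisting of a *head* $\eta$ and a *tail* $\xi$ chosen as follows.

- The head is a $j$-edge if $j\le h$. It is $b_*+b_x$ with $x\in\Gamma$ if $j=h+1$. It is a set of one or two gadget nodes, including $t_*$, if $j=h+2$.
- The tail is empty if $j=1$. It is a $(j-1)$-edge if $2\le j\le h+1$. It is $\{t_*\}$ if $j=h+2$.

Every head meets $T_0$, and there are at most $2(h+2)4^h\le k$ types.

Take $k$ *groups* of $k^9$ *sites* each, and put a copy of the gadget at every site. Let $p=k^{-5/4}$. For each type $(\eta,\xi)$, create $k^4$ random rows independently. For a row $r$, choose a set $P_r$ containing each site independently with probability $p$. Independently, choose a uniformly random set $J_r$ of $w$ groups. At a site $\sigma$ in group $i$, the row is
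$$\mathbf 1[\sigma\in P_r]\,\eta+\mathbf 1[i\in J_r]\,\xi.$$
Each row of level $h+2$ also contains a new *private node*, which lies in no other row. The resulting matrix $H$ has dimensions within the stated bounds. For a set $R$ of its rows, write $\Sigma R$ for their sum.

The first two properties below are versions of the familiar covering property of superimposed codes [9] and unique-neighbor property of expanders [10].

**Lemma 5.2.** *With positive probability, all of the following hold, where $\beta=2^{h+1}k$.*

- *(P1) For each type, each site $\sigma$, each set $Y$ of at most $\beta$ other sites, and each set $G$ of at least $\varepsilon k$ groups, more than $\beta$ rows of that type have $\sigma\in P_r$, $P_r\cap Y=\emptyset$ and $J_r\subseteq G$.*
- *(P2) For each set $R$ of at most $\sqrt k$ rows, at least $w|R|/2$ groups lie in $J_r$ for exactly one $r\in R$.*
- *(P3) Each $P_r$ contains at most a fraction $2p$ of each group.*
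- *(P4) For each nonempty set $R$ of rows and each group, $\Sigma R$ meets the copy of $T_0$ at a fraction at least $\frac p4\min\{|R|,\sqrt k\}$ of the sites of that group.*

*Proof.* We show that each property fails with probability $o(1)$, uniformly in the parameters.

For (P1), note that $\beta\le2k^{11/10}$ and $\varepsilon\ge2k^{-1/100}$. A row qualifies with probability at least
$$p(1-p)^\beta\Big(\frac{\varepsilon k-w}{k}\Big)^w\ge\frac p2\Big(\frac\varepsilon2\Big)^w\ge\frac12k^{-9/4}.$$
The expected number of qualifying rows is at least $k^{7/4}/2$. By the Chernoff bound, the probability that at most $\beta$ qualify is at most $\exp(-k^{7/4}/16)$. There are only $\exp(O(k^{11/10}\ln k))$ choices of the type, $\sigma$, $Y$ and $G$.

For (P2), let $|R|=\nu$ and reveal the $w\nu$ elements of the sets $J_r$ one at a time. Each repeats an earlier element with conditional probability at most $w\nu/(k-w)\le k^{-1/3}$. Failure requires more than $w\nu/4$ repeats, which has probability at most $2^{w\nu}k^{-w\nu/12}$. Since $w\ge100$, the union bound gives
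$$\sum_{\nu\ge1}\big(k^5(2k^{-1/12})^w\big)^\nu=o(1).$$

For (P4), fix all the sets $J_r$. Select $\nu=\min\{|R|,\lceil\sqrt k\rceil\}$ rows of $R$, and consider the sum of their head contributions on $T_0$ at one site. This sum is zero with probability at least $(1-p)^\nu\ge1/2$. It is nonzero with probability at least $\nu p(1-p)^{\nu-1}\ge\nu p/2$. Whatever the other contributions are, $\Sigma R$ therefore meets $T_0$ there with probability at least $\nu p/2$.

The sites are independent. By Hoeffding's inequality, the fraction in a given group falls more than $p/4$ below its mean with probability at most $\exp(-k^{13/2}/8)$. There are at most $k2^{k^5}$ choices of $R$ and the group, so (P4) follows. The same inequality proves (P3). □

Fix $H$ with these properties. By (P4), its rows are linearly independent.

**Lemma 5.3.** *We have $s_{\min}(H)\ge(2^h+1)(1-\varepsilon)k$.*

*Proof.* Suppose $X$ is a smaller stopping set, so that $|X|\le\beta$. Write $X_\sigma$ for its part at the site $\sigma$. Call a gadget vector $\xi$ *blocked* if more than $(1-\varepsilon)k$ groups have a site $\sigma$ with $X_\sigma\cap\xi\ne\emptyset$. We claim that
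$$\text{if }(\eta,\xi)\text{ is a type and }\xi\text{ is not blocked, then }|X_\sigma\cap\eta|\ne1\text{ for every }\sigma.\tag{4}$$
To see this, let $Y$ consist of the other sites met by $X$, and let $G$ consist of the groups in which $X$ misses every copy of $\xi$. One of the rows given by (P1) has no private node in $X$. That row meets $X$ exactly in $X_\sigma\cap\eta$, which proves (4).

A set of private nodes is not a stopping set, so some $X_\sigma$ is nonempty. It meets some head of level $h+2$ exactly once. By (4), $\{t_*\}$ is blocked.

Let $j\in\{1,\dots,h\}$ be least such that all $j$-edges are blocked, and let $j=h+1$ if there is no such index. Some tail of level $j$ is not blocked, so (4) applies to every head of level $j$.

If $j\le h$, the $2^{h-1}$ different $j$-edges are disjoint and avoid $t_*$. By (4), each accounts for more than $2(1-\varepsilon)k$ nodes of $X$. The copies of $t_*$ account for more than $(1-\varepsilon)k$ further nodes.

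If $j=h+1$, then by (4) each $X_\sigma$ containing $t_*$ meets all $2^h$ other blocks. In both cases $|X|>(2^h+1)(1-\varepsilon)k$, a contradiction. □

Now choose one site from each group, uniformly and independently. Let $T$ be the union of the copies of $T_0$ at these sites, so that $|T|=2^hk$. Let $\mathcal G$ be the event that every $P_r$ contains fewer than 25 chosen sites. By (P3), $\mathcal G$ fails with probability at most $k^5(2pk)^{25}<1/2$.

**Lemma 5.4.** *Let $R$ be a set of rows that includes a row of level $h+2$. The probability that $\mathcal G$ holds and $\Sigma R$ misses $T$ is at most $\exp(-\mu)$.*

*Proof.* If $|R|>\sqrt k$, then (P4) bounds the probability by $(1-k^{-3/4}/4)^k\le\exp(-k^{1/4}/4)$. So assume $|R|\le\sqrt k$, and let $R_j$ be the set of rows in $R$ of level at least $j$.

Suppose that $\Sigma R$ misses $T$, and let $2\le j\le h+2$. Consider a group that lies in $J_r$ for exactly one $r\in R_j$. We claim that its chosen site lies in $P_{r'}$ for some $r'\in R_{j-1}$.

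If not, then $\Sigma R$ equals $\xi+\lambda$ at that site, where $\xi$ is the tail of $r$ and $\lambda$ is a sum of $i$-edges with $i\le j-2$. If $r$ has level $h+2$, this vector contains $t_*$. Otherwise $\xi$ is an $i'$-edge with $i'\ge j-1$. Then $\xi$ uses exactly one block $b_x$ with $x_{i'}=1$, whereas $\lambda$ uses an even number of them. So $\xi+\lambda$ is a nonzero vector of $\Lambda$, and it meets $T_0$ by (3). Either case is a contradiction, and the claim follows.

If $\mathcal G$ also holds, the claim and (P2) give $w|R_j|/2\le25|R_{j-1}|$. Since $R_{h+2}\neq\emptyset$, the event in the lemma is impossible unless $|R_2|\ge(w/50)^h$.

In that case, apply the claim with $j=2$. There are at least $w|R_2|/2$ groups, determined by $R$, whose chosen sites must lie in $\bigcup_{r\in R}P_r$. By (P3), each does so with probability at most $2p\sqrt k\le k^{-1/2}$. By independence, the probability is at most
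$$k^{-w|R_2|/4}\le\exp\big(-(w/50)^{h+1}\ln k\big).\qquad\square$$

*Proof of Theorem 5.1.* Only part 2 remains. Let $M$ have fewer than $\frac12\exp(\mu)$ rows, each of the form $\Sigma R$. By Lemma 5.4 and a union bound, we can choose the sites so that $T$ meets every row of $M$ that involves level $h+2$.

Let $U^*$ consist of all private nodes and the copies of $U_0$ at the chosen sites. A row that involves level $h+2$ contains a private node, so it meets both $T$ and $U^*$. Any other row contains no private node and restricts to a vector of $\Lambda$ at each site. By (3), it meets both sets or neither. □

We can now answer the question posed in the introduction.

**Theorem 5.5.** *Fix $0<\theta<1$, and let $h$ be the least nonnegative integer with $\theta\le2^h/(2^h+1)$. Then, as $m\to\infty$,*
$$\ln f_\theta(m)=\Theta\big((\ln m)^{h+1}\big),$$
*where the implied constants depend only on $\theta$.*

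*Proof.* If $h=0$, Proposition 3.3 gives $f_\theta(m)\le m(m+1)/2$. Also $f_\theta(m)\ge m$, because every parity-check matrix of the repetition code of length $m+1$ has at least $m$ rows.

Let $h\ge1$. The upper bound follows from Theorem 4.1, since $H^{[L]}$ has at most $(m+1)^L$ rows. For the lower bound, the minimality of $h$ lets us fix $0<\varepsilon\le1/2$ with
$$\theta(2^{h-1}+1)(1-\varepsilon)>2^{h-1}.$$
Apply Theorem 5.1 with $h-1$ in place of $h$, with $k=\lfloor m^{1/5}\rfloor$, and with $w=\lfloor\ln k/\ln(2/\varepsilon)\rfloor$. The resulting matrix $H$ defines a nonzero code of minimum distance at least $s_{\min}(H)\ge3$.

A parity-check matrix $M$ of this code with $t_{\min}(M)\ge\theta s_{\min}(H)$ has no termatiko set of size $2^{h-1}k$. For large $m$, it therefore has at least
$$\tfrac12\exp\big((w/50)^h\ln k\big)=\exp\big(\Omega((\ln m)^{h+1})\big)$$
rows. □

By analogy with [4], define the *termatiko redundancy* of a code with minimum distance $d\ge3$ as the least number of rows in a parity-check matrix with $t_{\min}=d$. It is finite by Corollary 3.2. Letting $h$ grow with $k$ separates it from the stopping redundancy.

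**Theorem 5.6.** *There are binary linear codes of arbitrarily large length $n$ and minimum distance at least three whose stopping redundancy equals their codimension, and whose termatiko redundancy is at least $\exp(n^{1/1200})$.*

*Proof.* Take $k$ large, $w=100$ and $\varepsilon=2k^{-1/100}$. Let $h$ be largest with $2^h+1<1/\varepsilon$. The matrix $H$ of Theorem 5.1 then has $s_{\min}(H)>2^hk$. Since $2^{h+1}\ge1/\varepsilon-1$, we also have $\frac12\exp(\mu)\ge\exp(k^{1/100})$.

Take the direct sum of the code of $H$ and the repetition code of length $d=2^hk+1$. For the second summand, use the $d-1$ checks on consecutive positions. The resulting block-diagonal matrix has independent rows and stopping distance $d$, which is also the minimum distance. The length satisfies $n\le k^{12}$.

Let $M$ be a parity-check matrix of this code with fewer than $\exp(k^{1/100})$ rows. Its rows, restricted to the first summand, lie in the row space of $H$. Theorem 5.1 gives twins $T,U^*$ in that summand with $|T|=d-1$. They are also twins in $M$, so $t_{\min}(M)<d$. □

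## 6 Conclusion

For binary codes with minimum distance at least three, we found the worst-case cost of raising the termatiko distance to any fixed fraction $\theta<1$ of a given stopping distance, up to a constant factor in the logarithm. Pairwise sums always reach one half. No polynomial number of rows guarantees a larger fixed fraction, and the cost rises in steps after the values $2^h/(2^h+1)$.

Several questions remain. For $\theta\le1/2$, we have only shown that $f_\theta(m)$ lies between $m$ and $m(m+1)/2$. For $\theta=1$, it lies between $\exp(m^{\Omega(1)})$ and $2^m$. The matrices of Section 5 are large and irregular, and they have many short cycles. It is open whether the same steps occur for left-regular Tanner graphs of girth at least six.
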